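# Sharp Risk Bounds for Kernel Mean Matching under Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Mean Matching (KMM) estimates a target risk by giving source observations weights in $[0,B]$ that align two kernel mean embeddings. Zaytsev, Koldasbayeva and Serov (2026) bounded its error under geometric $\beta$-mixing, with a source contribution of order $B/\sqrt{n_{\rm eff}}$. We prove a stronger bound for the same estimator. It needs no burn-in, stationarity or bounded density ratio, and it allows regression functions outside the RKHS. If the regression function is in the RKHS and $B$ is at least twice the density ratio, the source contribution becomes $\sqrt{B/n}$, at the nominal sample size, plus a matching error governed by Kolmogorov widths. That error is of order $B/n_{\rm eff}$ for Gaussian kernels and $(B/n_{\rm eff})^{\min(s/d,1)}$ for Sobolev kernels of order $s\ne d$. A lower bound for all nonnegative label-independent weights matches these rates up to constants, and matches our bound for every bounded kernel of rank at least two up to a factor $\log^{3/2}$. Finally, for regular target densities, KMM with a fixed Gaussian kernel is root-$n$ consistent for Hölder functions of order above $d$, where earlier guarantees were logarithmic.

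## 1 Introduction

A predictor is often evaluated on labelled data whose covariates differ in distribution from those met at deployment. When the conditional law of the response is unchanged, reweighting the source losses can correct this mismatch. KMM chooses the weights by minimizing the distance between the weighted source embedding and the target embedding in a reproducing kernel Hilbert space (RKHS) (Huang et al., 2006).

Monitoring data are rarely independent. Zaytsev, Koldasbayeva and Serov (2026), henceforth ZKS, extended the finite-sample analysis of Yu and Szepesvári (2012) to stationary, geometrically $\beta$-mixing covariates. For $n$ source points, $N$ target points and a regression function $m\in\mathcal H$, their Theorem 1 gives, at fixed confidence, an error of order

$$
\frac{B}{\sqrt n}+\frac{B}{\sqrt{n^{\rm tr}_{\rm eff}}}+\|m\|_{\mathcal H}\left(B\sqrt{\frac{\log n}{n}}+\sqrt{\frac{\log N}{N}}\right).\tag{1}
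$$

Here $n^{\rm tr}_{\rm eff}$ is determined by a long-run variance. They identify the second term as the main obstacle under strong dependence.

Both analyses compare KMM with weighting by the true density ratio, so both inherit the sampling error of that weighting. KMM can correct this error, because it lowers the weights where the source sequence lingered and raises them elsewhere. The difficulty is to quantify the correction when weights must stay in $[0,B]$ and the kernel and distributions are arbitrary.

Our contributions are the following.

1. We prove a non-asymptotic bound that removes the second term of (1) and improves $B$ to $\sqrt B$. It gives a matching error of strictly smaller order for every bounded kernel whenever the density ratio stays below the cap (Theorem 1, Corollary 1).
2. We remove the logarithms in (1) asymptotically, assuming only summable mixing coefficients (Proposition 1).
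3. We show, kernel by kernel, that KMM has nearly the smallest worst-case bias among nonnegative weighting rules (Theorem 2).
4. We obtain polynomial and parametric rates for a fixed Gaussian kernel and finitely smooth regression functions (Theorem 3).

## 2 Related Work

For independent samples of comparable size, Yu and Szepesvári (2012) obtained the parametric rate when $m\in\mathcal H$. They obtained $n^{-\theta/(2\theta+4)}$ when RKHS balls of radius $R$ approximate $m$ in $L^2$ to order $R^{-\theta/2}$, and asked whether this can be improved to the parametric rate. For Gaussian kernels and finitely smooth $m$ their rate is logarithmic. Lam, Li and Prusty (2020) added a regression correction, which gives $n^{-\theta/(2\theta+2)}$ and leaves the logarithmic rate unchanged.

That optimized weights can balance better than the true ratio is known in other settings with independent data. Hirshberg, Maleki and Zubizarreta (2019) showed it for ridge-penalized signed weights, and Liu and Lee (2017) for nonnegative Stein weights. The closest general result is due to Hayakawa (2026). For simplex weights on $n$ independent draws from a known target, he bounds the matching error by order $\sqrt{T_k}+k/n$, where $T_k$ is a spectral tail. Our Corollary 1(b) gives $\sqrt{T_k/n}+\sqrt k/n$. Appending a constant feature and renormalizing turns our weights into simplex weights with the same order of error.

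Our treatment of dependence uses classical coupling (Berbee, 1979) and splitting into independent classes (Janson, 2004). Symmetrization with a negative offset comes from Liang, Rakhlin and Sridharan (2015) and Zhivotovskiy and Hanneke (2018). Our main new tool, Lemma 2, bounds the resulting process by a multilevel Brownian walk. It borrows the freezing of coordinates from the discrepancy walk of Lovett and Meka (2015). Theorem 3 uses the link between polynomial sampling inequalities and positive quadrature (Mhaskar, Narcowich and Ward, 2001).

**Table 1.** Source contribution to the matching error at fixed confidence. The last row assumes a density ratio of at most $B/2$.

| Reference | Setting | Order of the bound |
|---|---|---|
| Yu and Szepesvári (2012) | KMM, independent | $B/\sqrt n$ |
| ZKS (2026) | KMM, geometric mixing | $B/\sqrt{n_{\rm eff}}$ |
| Hayakawa (2026) | Independent, no shift | $\sqrt{T_k}+k/n$ |
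| **This paper** | KMM, dependent | $\sqrt{BT_k/n_{\rm eff}}+B\sqrt k/n_{\rm eff}$, refined by widths |

## 3 Theory

### 3.1 Problem Setup

We observe source pairs $(X_i,Y_i)_{i\le n}$ and target covariates $(Z_j)_{j\le N}$. Covariates lie in a standard Borel space $\mathcal X$. Let $P$ and $Q$ be the averages of the marginal laws of the $X_i$ and of the $Z_j$, and let $P_n,Q_N$ be the empirical measures. We write $Qf=\int f\,dQ$. The two samples may depend on each other.

**Assumption 1 (Covariate Shift and Label Noise).** There is a measurable $m:\mathcal X\to[0,1]$ such that, given all covariates, the $Y_i\in[0,1]$ are independent with means $m(X_i)$.

This combines Assumptions 1 and 2 of ZKS. The estimand is $\mu_{\rm te}=Qm$.

**Definition 1 (Effective Sample Size).** Fix $\delta\in(0,1)$. Let $q$ be the least integer for which $\{1,\dots,n\}$ splits into classes $I_1,\dots,I_q$ with

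$$
\sum_{r=1}^q d_{\rm TV}\Big(\mathrm{law}\big((X_i)_{i\in I_r}\big),\ \bigotimes_{i\in I_r}\mathrm{law}(X_i)\Big)\le\frac\delta8 .
$$

Set $n_{\rm eff}=n/q$, and define $N_{\rm eff}$ in the same way for the target sample.

**Remark 1 (Scope).** For a $\beta$-mixing sequence, the residue classes modulo $q$ make the sum at most $n\beta(q)$. Geometric mixing therefore gives $n_{\rm eff}\gtrsim n/\log(8n/\delta)$, the order of the RKHS effective size of ZKS. Polynomial decay $\beta(k)\lesssim k^{-b}$ gives $q\lesssim(n/\delta)^{1/b}$. Independent clusters of size at most $q_0$ give $q\le q_0$.

**Kernel Mean Matching.** Let $\mathcal H$ be a separable RKHS with measurable feature map $\Phi$, and let $C=\sup_x\|\Phi(x)\|_{\mathcal H}\in(0,\infty)$. For a cap $B\ge1$, let $\hat w$ be any covariate-measurable minimizer in

$$
\hat\rho=\min_{w\in[0,B]^n}\Big\|\frac1n\sum_i w_i\Phi(X_i)-Q_N\Phi\Big\|_{\mathcal H},
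\qquad\text{and set}\qquad
\hat\mu_{\rm KMM}=\frac1n\sum_i\hat w_iY_i .
$$

**Overlap and kernel complexity.** Let $\omega$ be the density of the absolutely continuous part of $Q$ with respect to $P$. We write $Q\le bP$ when $Q\ll P$ and $\omega\le b$. The target mass lost by reserving a margin $\gamma$ below the cap is

$$
\kappa(\gamma)=1-\int\min\{\omega,\,B/(1+\gamma)\}\,dP .
$$

The Kolmogorov widths and the spectral tails are

$$
\sigma_k=\inf_{\dim V<k}\ \sup_x\ \mathrm{dist}(\Phi(x),V),\qquad
T_k=\min_{\dim V<k}Q\,\mathrm{dist}^2(\Phi,V)=\sum_{j\ge k}\lambda_j\le\sigma_k^2 .
$$

Here $V$ ranges over subspaces of $\mathcal H$, and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $Q(\Phi\otimes\Phi)$.

**Definition 2 (Matching Rate).** For integers $L\ge1$ and real $\nu>0$, put

$$
A_L=\Big(\sum_{\ell=0}^{L-1}\big(2^\ell\sigma_{2^\ell}^2\big)^{1/3}\Big)^{3/2},\qquad
\Psi(\nu)=\inf_{0<\gamma\le1,\ L\ge1}\left\{C\kappa(\gamma)+\sqrt{\frac{T_{2^L}}{\nu}}+\frac{A_L}{\gamma\nu}\right\}.
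$$

Since $\sigma_k\le\sigma_1=C$, we have $C\le A_L\le8C\,2^{L/2}$.

### 3.2 Main Bound

**Theorem 1 (Dependent KMM Bound).** Let Assumption 1 hold, and put

$$
p=\log\frac8\delta,\qquad \nu=\frac1p\min\Big\{\frac{n_{\rm eff}}B,\ N_{\rm eff}\Big\}.
$$

With probability at least $1-\delta$, we have $\hat\rho\le420\,\Psi(\nu)$ and

$$
\begin{aligned}
|\hat\mu_{\rm KMM}-\mu_{\rm te}|\le{}&\underbrace{\sqrt{\frac{2B\mu_{\rm te}\,p}{n}}+\frac{4Bp}{3n}}_{\mathcal E_{\rm noise}}
+\frac32\underbrace{|Q_Nm-Qm|}_{\mathcal E_{\rm target}}\\
&+\frac32\underbrace{\inf_{g\in\mathcal H}\Big\{420\,\|g\|_{\mathcal H}\Psi(\nu)+(B+1)\|m-g\|_\infty\Big\}}_{\mathcal E_{\rm MMD}} .
\end{aligned}\tag{2}
$$

On the same event,

$$
\mathcal E_{\rm target}\le\sqrt{\frac{2\,\mathrm{Var}_Q(m)\,p}{N_{\rm eff}}}+\frac{\|m\|_\infty\, p}{3N_{\rm eff}} .
$$

**Corollary 1 (Rates).** Let $\nu\ge2$.

(a) If $Q\le BP$, then $\Psi(\nu)\le3C/\sqrt\nu$. If also $Q(\omega=B)=0$, then $\Psi(\nu)=o(\nu^{-1/2})$ as $\nu\to\infty$ with $P,Q,B$ fixed.

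(b) If $Q\le(B/2)P$, then $\Psi(\nu)\le\sqrt{T_k/\nu}+12C\sqrt k/\nu$ for every $k\ge1$. In particular, $\lambda_j\lesssim j^{-a}$ with $a>1$ gives $\Psi(\nu)\lesssim\nu^{-1+1/(2a)}$.

(c) If $Q\le(B/2)P$ and $\sigma_k\lesssim k^{1/2-\alpha}$ with $\alpha\ge1/2$ and $\alpha\ne1$, then $\Psi(\nu)\lesssim\nu^{-\min(\alpha,1)}$, uniformly in $P$ and $Q$.

The width $\sigma_k$ is the $k$th approximation number of the embedding of $\mathcal H$ into the bounded functions. For the Sobolev (Matérn) space of order $s>d/2$ on a cube in $\mathbb R^d$, it has order $k^{1/2-s/d}$ (Vybíral, 2008), so $\alpha=s/d$. For a Gaussian kernel on a cube, the Taylor estimate (9) below shows that $\sigma_k$ decays faster than any power, so $\Psi(\nu)\lesssim1/\nu$.

**Interpretation.** Under the assumptions of ZKS, taking $g=m$ and using part (a) bounds the error by a constant times $\sqrt{Bp/n}+C\|m\|_{\mathcal H}/\sqrt\nu$. This is (1) without its second term and with $\sqrt B$ in place of $B$. The three terms of (2) have distinct roles.

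1. **Label noise** decreases with the nominal size $n$.
2. **Target sampling** is the error of averaging the true $m$ over the target points.
3. **Matching** is the only term affected by source dependence.

For example, take a Gaussian kernel, $m\in\mathcal H$ and $Q\le(B/2)P$. At fixed confidence the error is at most of order

$$
\sqrt{\frac Bn}+\frac1{\sqrt{N_{\rm eff}}}+\|m\|_{\mathcal H}\Big(\frac{B}{n_{\rm eff}}+\frac1{N_{\rm eff}}\Big).
$$

A source dependence range $q$ as large as $\sqrt{n/B}$ then leaves the independent-data rate intact.

**Application to Risk Estimation.** If $Y_i$ is the bounded loss of a fixed predictor, $\mu_{\rm te}$ is its target risk. Since $\mathrm{Var}_Q(m)\le\mu_{\rm te}$, both leading terms shrink with the square root of that risk. The bound on $\hat\rho$ involves only covariates, so it serves all predictors simultaneously.

For a fixed process, the logarithmic loss in (1) disappears for every bounded kernel.

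**Proposition 1 (First-Order Behaviour).** Let Assumption 1 hold with $m\in\mathcal H$ and $Q\le BP$. Suppose both covariate sequences are stationary with summable $\beta$-mixing coefficients. Put $r=n^{-1/2}+N^{-1/2}$ and let $n,N\to\infty$. Then $\hat\mu_{\rm KMM}-\mu_{\rm te}=O_{\mathbb P}(r)$. If $Q(\omega=B)=0$, then $\hat\rho=o_{\mathbb P}(r)$ and

$$
\hat\mu_{\rm KMM}-\mu_{\rm te}=\frac1n\sum_i\hat w_i\big(Y_i-m(X_i)\big)+(Q_N-Q)m+o_{\mathbb P}(r).
$$

**Remark 2 (A Saturated Cap).** The condition $Q(\omega=B)=0$ cannot be dropped. Take $\mathcal X=\{0,1\}$, the kernel $\mathbf 1\{x=x'\}$, $P=Q$ uniform, $B=1$ and $Y=X$. Then $\hat\mu_{\rm KMM}=\min(P_n\{1\},Q_N\{1\})$, so source fluctuations enter at first order.

### 3.3 Optimality for Every Kernel

Consider a source made of $n/q$ independent draws from $P$, each repeated $q$ times, and an independent i.i.d. target sample. A *weighting rule* is any map from the covariates and $Q$ to $w\in[0,\infty)^n$. It may know the target law and need not respect a cap. Define

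$$
\mathrm{Bias}(w)=\sup_{P,Q:\ Q\le(B/2)P}\ \ \sup_{\|f\|_{\mathcal H}\le1}\Big|\mathbb E\,\frac1n\sum_iw_if(X_i)-Qf\Big|,
\qquad
\Lambda(\nu)=\max_{2\le k\le\nu}\frac{\sqrt k\,\sigma_k}{\nu}.
$$

**Theorem 2 (Near-Minimax Bias).** Let $B\ge4$ and $\nu_0=n/(qB)\ge2$. Every weighting rule satisfies

$$
\mathrm{Bias}(w)\ge\Lambda(\nu_0)/300 .
$$

If $N\ge\nu_0$, the KMM weights satisfy

$$
\mathrm{Bias}(\hat w)\le304\sup_{Q\le(B/2)P}\Psi(\nu_0)\le912\,(\log_2\nu_0)^{3/2}\max\{\Lambda(\nu_0),\,C/\nu_0\}.
$$

If the kernel has rank at least two, then $\sigma_2>0$ and $C/\nu_0\le(C/\sigma_2)\Lambda(\nu_0)$. The two bounds thus agree up to a factor of order $\log^{3/2}\nu_0$. By Corollary 1(c), they agree up to a constant for Gaussian kernels and for Sobolev kernels with $s\ne d$.

The function $f$ is chosen before the data are drawn, so the lower bound concerns the bias of the estimator itself. If $m_0\in\mathcal H$ takes values in $[1/4,3/4]$, both $m_0\pm f/(4C)$ are admissible regression functions. One of them has bias at least $\Lambda(\nu_0)/(1200C)$.

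The two leading terms of (2) are unavoidable for all estimators.

**Proposition 2 (Leading Terms).** Let $B\ge4$, and suppose some $m_*\in\mathcal H$ has values in $[0,1]$ and attains both endpoints. Let the target consist of $N'$ independent draws, each repeated equally often. Let $0<\mu\le1/2$, and let $\Delta$ be either $\sqrt{B\mu/(8n)}$ or $\sqrt{\mu/(4N')}$, with $\Delta\le\mu$. There are two models with $Q\le(B/2)P$, $\|m\|_{\mathcal H}\le\|m_*\|_{\mathcal H}$ and $\mu_{\rm te}\in[\mu,2\mu]$ such that every estimator, in one of them, errs by at least $\Delta/2$ with probability at least $1/4$.

### 3.4 Gaussian Kernels and Finite Smoothness

Approximating a finitely smooth function in a Gaussian RKHS generally requires a very large norm. Even $\hat\rho\asymp1/\nu$ then gives only a logarithmic rate in (2). For a regular target density, $\hat\rho$ is far smaller than $1/\nu$.

**Theorem 3 (Fixed Gaussian Kernel).** Let $\mathcal X=[-1,1]^d$ with kernel $\exp(-|x-x'|^2/2h^2)$. Let Assumption 1 hold with $m$ in the Hölder space $C^t$, $t>0$. Suppose $Q\le(B/2)P$ and $Q$ has a Lebesgue density in $[1/c_Q,c_Q]$. There is $K=K(d,h,c_Q,t)$ such that, if $\nu\ge K$, inequality (2) holds with probability at least $1-\delta$ with $\mathcal E_{\rm MMD}$ replaced by

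$$
K\,\|m\|_{C^t}\Big(\frac{\log\nu}{\nu}\Big)^{t/(2d)} .
$$

For stationary, geometrically mixing samples with $N\asymp n$, KMM is therefore root-$n$ consistent whenever $t>d$. The estimator uses no knowledge of $t$, and its bandwidth stays fixed.

**Remark 3 (The Question of Yu and Szepesvári).** Take independent samples with $N\asymp n$ and $Q\le(B/2)P$. Assume their condition $\inf_{\|g\|_{\mathcal H}\le R}\|m-g\|_{L^2(P)}\lesssim R^{-\theta/2}$. The last two terms of (7) below have total mean at most $2B\|m-g\|_{L^2(P)}$. Optimizing $R$ gives the error $O_{\mathbb P}\big(n^{-1/2}+\Psi(n)^{\theta/(\theta+2)}\big)$. For Gaussian kernels and Sobolev kernels with $s>d$, this doubles their exponent and is parametric for all $\theta\ge2$.

## 4 Conclusion and Limitations

When the cap leaves room above the density ratio, KMM corrects most of the sampling irregularity of the source covariates. Source dependence then enters the bound only through a matching error of smaller order. The widths of the feature map determine the worst-case size of that error, and no nonnegative weighting rule has a substantially smaller worst-case bias.

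**Limitations and Future Work.** We retain the label assumption of ZKS. Our constants are not optimized, and our results do not conflict with the small-sample undercoverage that they report. Theorem 2 leaves a logarithmic gap for some kernels, including the Sobolev case $s=d$, and its two bounds match only when $N\ge n/(qB)$. We do not claim that the exponent in Theorem 3 is optimal.

# Supplementary Materials

Throughout, $\|\cdot\|$ is the norm of $\mathcal H$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable or of the norm of a random vector. Suprema over $f$ run over the unit ball of $\mathcal H$.

## A Scalar Concentration over Independent Classes (Proof of Lemma 1)

Apply maximal coupling to each class in Definition 1. On an extended probability space, this gives samples $X^*$ and $Z^*$ with the original marginals and with independent coordinates within each class. The event $\Omega_0=\{X^*=X,\ Z^*=Z\}$ has probability at least $1-\delta/4$. We never use independence between classes.

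**Lemma 1 (Bernstein Inequality; cf. Janson, 2004).** Let $\xi_1,\dots,\xi_n\in[0,1]$ split into $q$ classes of independent variables, and let $v\ge n^{-1}\sum_i\mathrm{Var}(\xi_i)$. For $x>0$, with probability at least $1-2e^{-x}$,

$$
\Big|\frac1n\sum_i(\xi_i-\mathbb E\xi_i)\Big|\le\sqrt{\frac{2vqx}{n}}+\frac{qx}{3n}.
$$

*Proof.* Let $S_r$ be the centred sum over class $r$. Hölder's inequality and Bernstein's moment generating function bound give, for $|\lambda|<3/q$,

$$
\log\mathbb Ee^{\lambda\sum_rS_r}\le\frac1q\sum_r\log\mathbb Ee^{q\lambda S_r}\le\frac{qnv\lambda^2}{2(1-q|\lambda|/3)}.
$$

The usual Chernoff inversion gives the claim. ∎

## B Bounded Corrections via a Multilevel Walk (Proof of Lemma 2)

**Lemma 2 (Balancing a Gaussian Sum).** Let $\phi_i=b_i\Phi(x_i)$ for fixed $x_i\in\mathcal X$ and $b_i\in[0,1]$, $i\le n$. Let $\dim V<2^L$, $\eta>0$ and $p\ge2$. For a standard Gaussian vector $G\in\mathbb R^n$, set

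$$
D_\eta=\min_{a\in[-\eta,\eta]^n}\Big\|\sum_i(G_i-a_i)\phi_i\Big\|.
$$

Then

$$
\|D_\eta\|_p^2\le p\sum_i\mathrm{dist}^2(\phi_i,V)+\frac{2p^2A_L^2}{\eta^2}.
$$

*Proof.* We use a standard moment inequality. Let $W$ be Brownian motion in $\mathbb R^n$, and let $M_\tau=\int_0^\tau F\,dW$ for a bounded predictable matrix process $F$. Then

$$
\|M_1\|_p^2\le p\int_0^1\big\|\,\|F_\tau\|_{\rm HS}^2\big\|_{p/2}\,d\tau .\tag{3}
$$

Indeed, for $y(\tau)=\mathbb E|M_\tau|^p$, Itô's formula and Hölder's inequality give $y'\le\frac12p(p-1)\,y^{1-2/p}\,\|\,\|F_\tau\|^2_{\rm HS}\|_{p/2}$. This integrates to (3).

**Construction.** Set $V_L=V$. For $0\le\ell<L$, choose $\bar\sigma_\ell>\sigma_{2^\ell}$ and a subspace $V_\ell$ with $\dim V_\ell<2^\ell$ and $\sup_x\mathrm{dist}(\Phi(x),V_\ell)\le\bar\sigma_\ell$. In particular $V_0=\{0\}$. Choose positive budgets $\eta_1,\dots,\eta_L$ with sum $\eta$, and realize $G=W_1$.

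At time $\tau$, each index occupies a level in $\{0,\dots,L\}$, and all indices start at level $L$. Let $S_\ell(\tau)$ be the set of indices at level $\ell$, and let $J_\ell(\tau)$ be the corresponding coordinate projection. Let $\Pi_\ell(\tau)$ be the orthogonal projection of $\mathbb R^n$ onto

$$
\Big\{\big(\langle v,\phi_i\rangle\,\mathbf 1\{i\in S_\ell(\tau)\}\big)_{i\le n}:\ v\in V_\ell\Big\}.
$$

Thus $\Pi_0=0$. For $\ell\ge1$, put $a^\ell(\tau)=\int_0^\tau\Pi_\ell\,dW$. Index $i$ moves from level $\ell$ to level $\ell-1$ when $|a_i^\ell|$ first reaches $\eta_\ell$. There are at most $nL$ moves and the projections are constant between moves, so the process is well defined.

The coordinate $a_i^\ell$ changes only while $i$ is at level $\ell$. Hence $a=\sum_{\ell\ge1}a^\ell(1)$ lies in $[-\eta,\eta]^n$.

**Few indices descend.** An index that ever occupies level $\ell-1$ has $|a^\ell_i(1)|=\eta_\ell$. Therefore $\#S_{\ell-1}(\tau)\le|a^\ell(1)|^2/\eta_\ell^2$ for all $\tau\le1$. Since $\|\Pi_\ell\|_{\rm HS}^2<2^\ell$, inequality (3) gives

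$$
\big\|\#S_{\ell-1}(\tau)\big\|_{p/2}\le p\,2^\ell/\eta_\ell^2 .\tag{4}
$$

**The residual.** Write $\Gamma u=\sum_iu_i\phi_i$. Then

$$
\Gamma(G-a)=\int_0^1F\,dW,\qquad F=\Gamma\sum_{\ell=0}^L(J_\ell-\Pi_\ell).
$$

The maps $J_\ell-\Pi_\ell$ are mutually orthogonal projections. A vector $u$ in the range of $J_\ell-\Pi_\ell$ is supported on $S_\ell$ and satisfies $\Gamma u\perp V_\ell$. On that range we may thus replace each $\phi_i$ by its component orthogonal to $V_\ell$. It follows that

$$
\|F_\tau\|^2_{\rm HS}\le\sum_{\ell=0}^L\sum_{i\in S_\ell(\tau)}\mathrm{dist}^2(\phi_i,V_\ell)
\le\sum_i\mathrm{dist}^2(\phi_i,V)+\sum_{\ell=1}^L\bar\sigma_{\ell-1}^2\,\#S_{\ell-1}(\tau).
$$

Combining this with (3) and (4),

$$
\|D_\eta\|_p^2\le p\sum_i\mathrm{dist}^2(\phi_i,V)+p^2\sum_{\ell=1}^L\frac{2^\ell\bar\sigma_{\ell-1}^2}{\eta_\ell^2}.
$$

Take $\eta_\ell$ proportional to $(2^\ell\bar\sigma^2_{\ell-1})^{1/3}$ and let $\bar\sigma_\ell\downarrow\sigma_{2^\ell}$. The last sum tends to $2A_L^2/\eta^2$. ∎

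## C An Empirical Process with an Absolute-Value Offset (Proof of Lemma 3)

**Lemma 3 (Offset Bound).** Let $U_i$ be finitely many independent points of $\mathcal X$, and let $b:\mathcal X\to[0,1]$ be measurable. Put $\phi_i=b(U_i)\Phi(U_i)$ and $f_i=\langle f,\phi_i\rangle$. Let $\chi:\mathbb R\to\mathbb R$ be $2$-Lipschitz with $\chi(0)=0$. For $0<\eta\le1$, define

$$
S=\sup_f\sum_i\Big[\chi(f_i)-\mathbb E\chi(f_i)-\eta|f_i|-\eta\,\mathbb E|f_i|\Big].
$$

If $p\ge2$, $\dim V<2^L$ and $v=\sum_i\mathbb E\,\mathrm{dist}^2(\phi_i,V)$, then

$$
\|S\|_p\le8\sqrt{pv}+19pA_L/\eta .
$$

*Proof.* All suprema below are nonnegative, since $f=0$ is allowed.

**Symmetrization.** By Jensen's inequality, we may replace the expectations by independent copies $f_i'$. The offset $\eta(|f_i|+|f'_i|)$ is invariant under exchanging $f_i$ and $f_i'$. Introducing independent signs $\varepsilon_i$ and separating the two samples gives

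$$
\|S\|_p\le2\Big\|\sup_f\sum_i\big[\varepsilon_i\chi(f_i)-\eta|f_i|\big]\Big\|_p .
$$

**Contraction.** Let $H$ be convex and nondecreasing, let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and let $E\subset\mathbb R^2$ be bounded. Then

$$
\mathbb EH\Big(\sup_{u\in E}\,[u_1+\varepsilon\varphi(u_2)]\Big)\le\mathbb EH\Big(\sup_{u\in E}\,[u_1+\varepsilon u_2]\Big)
$$

(Ledoux and Talagrand, 1991, proof of Theorem 4.12). This holds because the two possible suprema on the left have sum and maximum no larger than those on the right. Apply it to one coordinate at a time, with $H(z)=z_+^p$ and with the offset included in $u_1$. This replaces $\varepsilon_i\chi(f_i)$ by $2\varepsilon_if_i$.

**Gaussian comparison.** Put $c=\sqrt{2\pi}$ and take $\varepsilon_i=\mathrm{sign}(G_i)$. Then $2\varepsilon_i=c\,\mathbb E[G_i\mid\varepsilon]$, so Jensen's inequality replaces $2\varepsilon_i$ by $cG_i$. Whenever $|a_i|\le\eta/c$ for all $i$,

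$$
\sum_i\big[cG_if_i-\eta|f_i|\big]\le c\Big\langle f,\sum_i(G_i-a_i)\phi_i\Big\rangle .
$$

Hence $\|S\|_p\le2c\|D_{\eta/c}\|_p$.

**Conclusion.** Let $R=\sum_i\mathrm{dist}^2(\phi_i,V)$. Its summands are independent and lie in $[0,C^2]$, so $\mathbb Ee^{R/C^2}\le e^{2v/C^2}$. Thus $\mathbb P(R>2v+C^2x)\le e^{-x}$, and $\|R\|_{p/2}\le2v+pC^2/2$. Apply Lemma 2 conditionally on the $U_i$ and use $A_L\ge C$:

$$
\|D_{\eta/c}\|_p^2\le p\|R\|_{p/2}+4\pi p^2A_L^2/\eta^2\le2pv+14p^2A_L^2/\eta^2 .
$$

Finally, $2c\sqrt2<8$ and $2c\sqrt{14}<19$. ∎

## D Proof of the Main Bound (Theorem 1 and Corollary 1)

Put $M=n^{-1}\sum_i\hat w_im(X_i)$ and write

$$
\hat\mu_{\rm KMM}-\mu_{\rm te}=\underbrace{(M-Q_Nm)}_{\text{Term 1}}+\underbrace{(Q_Nm-Qm)}_{\text{Term 2}}+\underbrace{(\hat\mu_{\rm KMM}-M)}_{\text{Term 3}}.
$$

**Term 1 (Matching).** Let $\hat f=Q_N\Phi-n^{-1}\sum_i\hat w_i\Phi(X_i)$. By first-order optimality, $\hat w$ maximizes $\sum_iw_i\hat f(X_i)$ over $[0,B]^n$. Therefore $\hat\rho^2=Q_N\hat f-BP_n\hat f_+$, and

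$$
\hat\rho\le\sup_f\,\big[Q_Nf-BP_nf_+\big].\tag{5}
$$

Fix $\gamma$ and $L$, and let $V$ attain $T=T_{2^L}$. Put $\eta=\gamma/4$, $\tilde\omega=\min\{\omega,B/(1+\gamma)\}$ and $\tilde f=\tilde\omega f$. Checking the two signs of $f$ shows that $Bf_+\ge\tilde f+\gamma|\tilde f|$. Consequently,

$$
\begin{aligned}
Q_Nf-BP_nf_+\le{}&\big[(Q_N-Q)f-2\eta Q|f|\big]\\
&+\big[(P-P_n)\tilde f+2\eta P|\tilde f|-4\eta P_n|\tilde f|\big]\\
&+(Q-\tilde\omega P)(f+2\eta|f|).
\end{aligned}
$$

The measure $Q-\tilde\omega P$ is nonnegative with mass $\kappa(\gamma)$, so the last line is at most $\frac32C\kappa(\gamma)$.

The first bracket is $1/N$ times the sum in Lemma 3 over the target points, with $b=1$ and $\chi(u)=u+\eta|u|$. The second is $B/n$ times that sum over the source points, with $b=\tilde\omega/B$ and $\chi(u)=-u-3\eta|u|$. Both functions $\chi$ are $2$-Lipschitz.

On $\Omega_0$ we may use the starred samples. Bound each supremum by the sum of the suprema over the classes. The source classes have variance parameters $v_r$ with

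$$
\sum_rv_r=nP\big[b^2\,\mathrm{dist}^2(\Phi,V)\big]\le nT/B .
$$

Lemma 3, Minkowski's inequality and Cauchy–Schwarz bound the $L^p$ norm of the source contribution by

$$
\frac Bn\Big(8\sqrt{\frac{pqnT}B}+\frac{76\,pqA_L}\gamma\Big)\le8\sqrt{\frac T\nu}+\frac{76A_L}{\gamma\nu}.
$$

The same calculation, with $1$ in place of $B$, gives this bound for the target contribution. Hence on $\Omega_0$,

$$
\hat\rho\le\tfrac32C\kappa(\gamma)+S^*,\qquad\text{where}\quad S^*\ge0,\quad\|S^*\|_p\le16\sqrt{\frac T\nu}+\frac{152A_L}{\gamma\nu}.\tag{6}
$$

Here $p=\log(8/\delta)>2$. By Markov's inequality, $S^*\le e\|S^*\|_p$ outside an event of probability $\delta/8$. Since $152e<420$ and $\Psi(\nu)\ge C/\nu>0$, choosing $(\gamma,L)$ close enough to the infimum gives $\hat\rho\le420\Psi(\nu)$.

For every $g\in\mathcal H$, the reproducing property gives

$$
|M-Q_Nm|\le\|g\|\,\hat\rho+\frac1n\sum_i\hat w_i|m-g|(X_i)+Q_N|m-g| .\tag{7}
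$$

Thus $|M-Q_Nm|\le\mathcal E_{\rm MMD}$.

**Term 2 (Target Sampling).** The case $m=0$ is trivial. Otherwise apply Lemma 1 to $m(Z_j^*)/\|m\|_\infty$ with $x=p$. The average of the variances of the $m(Z_j)$ is at most $\mathrm{Var}_Q(m)$. This gives the stated bound on $\Omega_0$, outside an event of probability $\delta/4$.

**Term 3 (Label Noise).** Condition on the covariates. The variables $\hat w_iY_i/B\in[0,1]$ are independent, with average variance at most $M/B$. Put $z=Bp/n$. By Lemma 1, outside an event of probability $\delta/4$,

$$
|\hat\mu_{\rm KMM}-M|\le\sqrt{2Mz}+z/3 .
$$

Moreover $\sqrt{2Mz}\le\sqrt{2\mu_{\rm te}z}+\frac12|M-\mu_{\rm te}|+z$. Therefore

$$
|\hat\mu_{\rm KMM}-\mu_{\rm te}|\le\mathcal E_{\rm noise}+\tfrac32|M-\mu_{\rm te}| .\tag{8}
$$

**Combining the Terms.** Insert the bounds for Terms 1 and 2 into (8). The total failure probability is at most $\delta/4+\delta/8+\delta/4+\delta/4<\delta$. ∎

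**Proof of Corollary 1.** (a) If $Q\le BP$, then

$$
\kappa(\gamma)=\int\Big(\omega-\frac B{1+\gamma}\Big)_+dP\le\gamma\,Q\Big(\omega>\frac B{1+\gamma}\Big).
$$

The choice $L=1$, $\gamma=\nu^{-1/2}$ gives the first claim. If $Q(\omega=B)=0$, the choice $\gamma=u/\sqrt\nu$ gives $\limsup_\nu\sqrt\nu\,\Psi(\nu)\le\sqrt{T_{2^L}}+A_L/u$. Let $u\to\infty$ and then $L\to\infty$, using $\sum_j\lambda_j\le C^2$.

(b) Here $\kappa(1)=0$. Take $\gamma=1$ and $L\ge1$ with $k\le2^L\le2k$. For the last claim take $k\asymp\nu^{1/a}$.

(c) Take $\gamma=1$ and $2^L\le\nu<2^{L+1}$. Then $\sqrt{T_{2^L}/\nu}\lesssim\nu^{-\alpha}$, and summing a geometric series gives $A_L\lesssim\nu^{(1-\alpha)_+}$. ∎

## E First-Order Behaviour (Proof of Proposition 1)

We compare KMM with perturbed importance weights, a device also used by Liu and Lee (2017). Let $\psi$ be Hilbert-valued with norm at most $R$, and set $\beta(0)=1$. Bounding each covariance by Cauchy–Schwarz and by total variation gives

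$$
\mathbb E\|(P_n-P)\psi\|^2\le\frac2n\sum_{k\ge0}\min\big\{P\|\psi\|^2,\ 8R^2\beta(k)\big\}.
$$

The same inequality holds for the target. Hence $\xi=Q_N\Phi-P_n(\omega\Phi)$ satisfies $\hat\rho\le\|\xi\|=O_{\mathbb P}(r)$. Term 1 of Appendix D is at most $\|m\|\hat\rho$ in absolute value. Terms 2 and 3 are $O_{\mathbb P}(r)$ by Chebyshev's inequality. This proves the first claim.

Now suppose $Q(\omega=B)=0$. Then $a=\min(\omega,B-\omega)$ is positive $Q$-almost surely. For fixed $\lambda>0$, put

$$
\Sigma=P(a\,\Phi\otimes\Phi),\qquad\hat\Sigma=P_n(a\,\Phi\otimes\Phi),\qquad v=(\Sigma+\lambda)^{-1}\xi,\qquad R_\lambda=\lambda(\Sigma+\lambda)^{-1}.
$$

With probability tending to one, $\|v\|_\infty\le C\|\xi\|/\lambda\le1$. The weights $w_i=\omega(X_i)+a(X_i)v(X_i)$ are then feasible. Their residual is

$$
\xi-\hat\Sigma v=R_\lambda\xi+(\Sigma-\hat\Sigma)v .
$$

The covariance inequality, applied in Hilbert–Schmidt norm, shows that the last term is $O_{\mathbb P}(r^2)$.

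As $\lambda\downarrow0$, the contractions $R_\lambda$ converge strongly to the projection $\Pi$ onto $\ker\Sigma$. Since $P(a\|\Pi\Phi\|^2)=\mathrm{tr}(\Pi\Sigma)=0$, we have $\Pi\Phi=0$ $Q$-almost surely. Thus $Q\|R_\lambda\Phi\|^2\to0$, and $P\|\omega R_\lambda\Phi\|^2\le BQ\|R_\lambda\Phi\|^2\to0$.

The covariance inequality and dominated convergence now give $\mathbb E\|R_\lambda\xi\|^2\le c(\lambda)r^2$, where $c(\lambda)\to0$ and $c(\lambda)$ does not depend on $n$ or $N$. Since $\lambda$ is arbitrary, $\hat\rho=o_{\mathbb P}(r)$. The expansion follows from the decomposition in Appendix D. ∎

## F Lower Bounds (Proofs of Theorem 2 and Proposition 2)

**Well-separated points.** Fix $2\le k\le\nu_0$ with $\sigma_k>0$. Choose $x_1,\dots,x_k$ whose features span a parallelepiped of at least half the supremal volume. Replacing $x_i$ by any other point can at most double this volume. Hence $\Phi(x_i)$ is at distance at least $\sigma_k/2$ from the span of the other features. The dual basis $\ell_1,\dots,\ell_k\in\mathcal H$ therefore satisfies $\ell_i(x_j)=\mathbf 1\{i=j\}$ and $\|\ell_i\|\le2/\sigma_k$.

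**A random model.** Put $n'=n/q$, $\epsilon=1/(8n')$ and $r=B\epsilon/2=1/(16\nu_0)$. Give each $i<k$ an independent uniform type $\vartheta_i\in\{0,1,2\}$, with the following masses and function values.

| $\vartheta_i$ | $P_\vartheta\{x_i\}$ | $Q_\vartheta\{x_i\}$ | $b(\vartheta_i)$ |
|---|---|---|---|
| 0 | $0$ | $0$ | $-1$ |
| 1 | $\epsilon$ | $r$ | $3$ |
| 2 | $2\epsilon$ | $r$ | $-2$ |

Both laws put their remaining mass on $x_k$. We have $kr\le1/16$ and $P_\vartheta\{x_k\}\ge1/2$, so $Q_\vartheta\le(B/2)P_\vartheta$.

Let $f_\vartheta=\sum_{i<k}b(\vartheta_i)\ell_i$. Its coefficients are independent and centred, with second moment $14/3$. Hence the average of $\|f_\vartheta\|^2$ over $\vartheta$ is at most $56(k-1)/(3\sigma_k^2)$.

**Comparing types 1 and 2.** Let $W_i=n^{-1}\sum_{j:X_j=x_i}w_j$, and let $n_i'$ count the independent draws equal to $x_i$. Fix all other types and change $\vartheta_i$ from 1 to 2. The target law is unchanged. The likelihood ratio of the source draws is at least

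$$
2^{n_i'}(1-2\epsilon)^{n'}\ge\tfrac34\,2^{n_i'} .
$$

Since $W_i\ge0$, and $W_i=0$ when $n_i'=0$, the two expectations satisfy $\mathbb E_2W_i\ge\frac32\mathbb E_1W_i$. Therefore

$$
3(r-\mathbb E_1W_i)-2(r-\mathbb E_2W_i)\ge r .
$$

Under type 0, both $W_i$ and the target mass of $x_i$ vanish.

Let $D_\vartheta=Q_\vartheta\Phi-\mathbb E_\vartheta\, n^{-1}\sum_jw_j\Phi(X_j)$ be the bias vector. Summing over $i<k$ shows that the average of $\langle f_\vartheta,D_\vartheta\rangle$ over $\vartheta$ is at least $(k-1)r/3$. By Cauchy–Schwarz,

$$
\mathrm{Bias}(w)\ge\max_\vartheta\|D_\vartheta\|\ge\frac{r\sigma_k\sqrt{k-1}}{\sqrt{168}}\ge\frac{\sqrt k\,\sigma_k}{300\,\nu_0}.
$$

Maximizing over $k$ proves the lower bound.

**The upper bound.** In this design the source splits into $q$ classes of exactly independent variables, and the target forms one such class. The derivation of (6) applies without coupling, with $p=2$ and $\nu=\nu_0/2$. It gives $\mathbb E\hat\rho\le304\Psi(\nu_0)$, and the bias vector has norm at most $\mathbb E\hat\rho$.

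Put $\Lambda'=\max\{\Lambda(\nu_0),C/\nu_0\}$. Take $\gamma=1$ and $2^L\le\nu_0<2^{L+1}$. Then $\sqrt{T_{2^L}/\nu_0}\le\sqrt2\Lambda'$ and $A_L/\nu_0\le L^{3/2}\Lambda'$. Hence $\Psi(\nu_0)\le3L^{3/2}\Lambda'$. ∎

**Proof of Proposition 2.** Choose $x_0,x_1$ with $m_*(x_0)=0$ and $m_*(x_1)=1$. Use laws supported on these two points, independent source draws and Bernoulli labels. Let $u\in\{\mu,\mu+\Delta\}$ index the two models.

For the first value of $\Delta$, take $Q\{x_1\}=1$, $P\{x_1\}=2/B$ and $m=um_*$. For the second, take $P$ uniform, $Q\{x_1\}=u$ and $m=m_*$. In both cases $\mu_{\rm te}=u$.

We have $\mathrm{KL}(\mathrm{Ber}(\mu+\Delta)\,\|\,\mathrm{Ber}(\mu))\le2\Delta^2/\mu$. The divergence between the two data laws is thus at most $4n\Delta^2/(B\mu)=1/2$ in the first case and $2N'\Delta^2/\mu=1/2$ in the second. By Pinsker's inequality their total variation distance is at most $1/2$, and Le Cam's two-point argument concludes. ∎

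## G The Gaussian Kernel (Proof of Theorem 3)

Constants $K,K_0,c$ depend only on $(d,h,c_Q,t)$, and $K$ may change from line to line. We use two classical facts (Timan, 1963; Ditzian and Totik, 1987; DeVore and Lorentz, 1993).

- **Bernstein–Markov.** A polynomial $u$ of degree at most $k$ on $[-1,1]$ satisfies $\|\sqrt{1-x^2}\,u'\|_{L^1}\le Kk\|u\|_{L^1}$ and $\|u'\|_{L^1}\le Kk^2\|u\|_{L^1}$.
- **Jackson.** Each $F\in C^t([-1,1]^d)$ is within $K\|F\|_{C^t}k^{-t}$, in supremum norm, of a polynomial of total degree at most $k$.

**Step 1 (Oscillation of Polynomials).** Let $J=K_0k$ with $K_0$ an integer. Cut each axis at the points $\cos(j\pi/J)$, which gives $J^d$ cells $I=I_1\times\dots\times I_d$. An interval containing $x$ has length between $2/J^2$ and $\pi^2(\sqrt{1-x^2}/J+1/J^2)$.

On an interval, a smooth function equals its average plus the integral of its derivative against a kernel bounded by one. Applying this in each coordinate gives

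$$
|I|\,\mathrm{osc}_Iu\le2\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}\ \int_I\Big(\prod_{l\in S}|I_l|\Big)|\partial_Su| ,
$$

where $|I|$ is the volume and $\mathrm{osc}_Iu=\sup_Iu-\inf_Iu$.

Let $u$ be a polynomial of degree at most $k$. Sum over the cells and apply Bernstein–Markov one variable at a time to obtain

$$
\sum_I|I|\,\mathrm{osc}_Iu\le2\big[(1+K/K_0)^d-1\big]\|u\|_{L^1},
$$

with $K$ independent of $K_0$. By the density bounds on $Q$, we can fix $K_0$ so large that $\sum_IQ(I)\,\mathrm{osc}_Iu\le\frac16Q|u|$.

**Step 2 (Cell Counts).** Take $k=\lfloor c(\nu/\log\nu)^{1/(2d)}\rfloor$. For $c$ small and $\nu$ large, we have $k\ge2$ and

$$
Q(I)\ge c_Q^{-1}J^{-2d}\ge64(1+d\log J)/\nu\qquad\text{for every cell } I.
$$

Apply Lemma 1 with $x=p+d\log J$ to $\mathbf 1_I(Z_j^*)$ and to $(2\omega\mathbf 1_I/B)(X_i^*)$. These variables lie in $[0,1]$ and have average means $Q(I)$ and $2Q(I)/B$, which also bound their average variances. Take a union bound over the cells and use $2\omega/B\le1$. On $\Omega_0$, outside an event of probability $\delta/2$, every cell satisfies

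$$
|Q_N(I)-Q(I)|\le\tfrac14Q(I),\qquad BP_n(I)\ge\tfrac32Q(I).
$$

On this event, with $l_I=\inf_If$,

$$
\begin{aligned}
Q_Nf-BP_nf_+&\le\sum_I\Big[Q_N(I)(l_I+\mathrm{osc}_If)-BP_n(I)(l_I)_+\Big]\\
&\le\sum_IQ(I)\Big[\tfrac54\mathrm{osc}_If-\tfrac14|l_I|\Big]
\le\tfrac32\sum_IQ(I)\,\mathrm{osc}_If-\tfrac14Q|f| .
\end{aligned}
$$

By Step 1, the right side is at most $4\|f-u\|_\infty$ for every polynomial $u$ of degree at most $k$.

**Step 3 (Matching Error).** For a unit direction $v$, differentiating the kernel gives

$$
\|\partial_v^k\Phi(x)\|^2=(2k-1)!!\,h^{-2k}\le2^kk!\,h^{-2k}.
$$

If $\|f\|\le1$ and $u$ is the Taylor polynomial of $f$ at the origin of degree $k-1$, it follows that

$$
\|f-u\|_\infty\le(\sqrt{2d}/h)^k/\sqrt{k!}.\tag{9}
$$

By (5) and Step 2, $\hat\rho\le K^k/\sqrt{k!}$.

**Step 4 (Approximating the Regression Function).** Let $e_0(x)=\exp(-|x|^2/2h^2)$, so that $e_0=\Phi(0)$, and put $k'=\lfloor k/2\rfloor$. Jackson's theorem, applied to $m/e_0$, gives a polynomial $u$ of total degree at most $k'$ such that $g=e_0u$ satisfies

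$$
\|m-g\|_\infty\le K\|m\|_{C^t}k^{-t},\qquad\|u\|_\infty\le K\|m\|_{C^t}.
$$

The Chebyshev expansion of $u$ has at most $(k'+1)^d$ coefficients, each at most $2^d\|u\|_\infty$ in absolute value. The monomial coefficients of a product Chebyshev polynomial of total degree $j$ have absolute sum at most $3^j$. So the monomial coefficients of $u$ have absolute sum at most $K^k\|m\|_{C^t}$.

The power series of the kernel gives $\|x^\alpha e_0\|\le h^{|\alpha|}\sqrt{\alpha!}$ for every multi-index $\alpha$. Hence $\|g\|\le K^k\sqrt{k'!}\,\|m\|_{C^t}$, and

$$
\|g\|\,\hat\rho\le K^k\sqrt{k'!/k!}\ \|m\|_{C^t}\le K^k\|m\|_{C^t}/\sqrt{\lceil k/2\rceil!}\ .
$$

The last expression is at most a constant times $\|m\|_{C^t}k^{-t}$.

**Step 5 (Conclusion).** The zero weights are feasible, so $\hat\rho\le1$. Hence $n^{-1}\sum_i\hat w_ie_0(X_i)\le Q_Ne_0+\hat\rho\le2$, and $n^{-1}\sum_i\hat w_i\le2e^{d/(2h^2)}$.

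Inequality (7) now gives $|M-Q_Nm|\le K\|m\|_{C^t}k^{-t}$. Insert this in (8). The coupling, the cell counts and the label noise fail with total probability at most $\delta/4+\delta/2+\delta/4=\delta$. ∎
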